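# Meta Learning in Bandits beyond Shared Affine Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner can gain from meeting linear contextual bandit tasks one after another, without assuming any particular form of task similarity. Consider $T$ tasks of $n$ rounds in dimension $d$, with adaptive arm sets. For every prior over task distributions, the optimal regret per task equals one rate-distortion quantity, up to logarithmic factors and an additive $\sqrt{dn}$. That quantity measures how well parallel affine subspaces describe the tasks. If the prior is rotation invariant and the tasks do not lie along one line, the additive term disappears and only Shannon's rate-distortion function remains. As an application, we settle the statistical side of the manifold problem raised by Bilaj, Dhouib and Maghsudi. For tasks on an unknown $s$-smooth manifold of fixed dimension $p$, the minimax regret per task is $\sqrt{dn}+n(d^2/(nT))^{s/(2s+p)}$, up to logarithms and capped at the single-task rate.

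## 1 Introduction

A recommender system serves many users, and each user poses a small exploration problem. The *linear contextual bandit* is a standard model of one such problem. With $d$ features and $n$ rounds, solving it from scratch costs regret of order $d\sqrt n$ (Abbasi-Yadkori et al., 2011).

Users resemble each other, so earlier tasks should make later ones cheaper. Work on *meta-learning* usually fixes one kind of resemblance and designs a policy for it. Bilaj et al. (2024) assume that the task parameters concentrate near a $p$-dimensional affine subspace. When the subspace is known, their regret per task is about $p\sqrt n$. When it is estimated, their bound contains an error that does not vanish with the number of tasks. They leave open the case of tasks near a manifold. Behind both issues lies one question: which property of the tasks determines the gain from meta-learning?

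We answer this question for arbitrary arm sets. We describe each task by an offset $Z_t$ and a subspace $V$ common to all tasks, and we charge for the information in the offsets and for the distance from $\theta_t$ to $Z_t+V$. Good descriptions yield a policy with low regret (Theorem 1). Our main result is the converse: every policy with low regret yields good descriptions (Theorem 2).

The two parts of a description behave differently. The distribution of the offsets can be learned from earlier tasks, but the subspace must be fixed in advance. Hence, when no direction is preferred a priori, only the compressibility of the tasks matters (Theorem 3). In particular, an unknown flat subspace is in the long run no easier than an unknown curved manifold of the same fixed dimension (Theorem 4).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 defines the complexity measure. Sections 5 and 6 give the upper and lower bounds, and Section 7 applies them. The proofs of all lemmas and theorems are in the appendix.

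## 2 Related Work

Baxter (1997) formulated learning to learn through a prior over task distributions. For bandits, Kveton et al. (2021), Basu et al. (2021) and Peleg et al. (2022) learn the parameters of a mostly Gaussian task distribution. Cella et al. (2020) exploit a common mean, and Bilaj et al. (2024) extend this to an approximate affine subspace. These works bound the regret of specific policies.

Exact linear subspaces have received the most attention. Yang et al. (2021) and Qin et al. (2022) approach the known-subspace rate for diverse tasks and well-conditioned arm sets. Duong et al. (2024, 2026) remove task diversity for ellipsoidal arm sets. For arbitrary arm sets and concurrent tasks, Hu et al. (2021) obtain $\tilde O(\sqrt{pdn}+d\sqrt{pn/T})$ per task and conjecture that this is tight. One case of Theorem 4 shows that this is the minimax rate for sequential tasks. We know of no earlier matching bounds for manifolds or for general priors. The general bounds of Foster et al. (2021) leave a gap that depends on the entropy of the model class, which is the quantity of interest here.

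Our upper bound combines known tools. These are the information ratio (Russo and Van Roy, 2016), its compressed and chained forms (Dong and Van Roy, 2018; Gouverneur et al., 2024), and decoupling (Zhang, 2022). We pass from Bayesian to worst-case guarantees as Lattimore and György (2021) and Xu and Zeevi (2023) do. What we add is a chain over dimensions.

The lower bound also borrows ideas. Jin (2026) builds adaptive arm sets from the current Gaussian posterior, orthogonally to its mean, for a single task. Charging exploration to a reference instance appears in Lattimore (2015). Conditioning until an entropy stops falling is the method of Raghavendra and Tan (2012), which Brandão and Harrow (2013) use with the von Neumann entropy. The new step is the reduction that turns an arbitrary meta-learning policy into a description of the tasks.

## 3 Problem Formulation

A learner meets $T$ tasks in sequence. Their parameters $\Theta=(\theta_1,\dots,\theta_T)$ lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$ and have joint law $\Pi$. Each task lasts $n$ rounds. In each round the learner sees a finite set of arms. Arm $a$ has a context $x_a\in\mathbb B$ and a known baseline $b_a\in[-1,1]$. Pulling it during task $t$ gives the reward
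$$y=b_a+x_a^\top\theta_t+\epsilon,$$
where $\epsilon$ is centered and $1$-subgaussian given the past and the arm. Let $\mathrm{gap}(a,\theta_t)$ be the difference between the best available mean reward and that of $a$.

An *environment* is a randomized rule that chooses the arm sets and noise laws from $\Theta$ and the past. This is the generality in which LinUCB is analyzed. The *transfer regret* of a policy $\pi$ and its optimal value are
$$\mathcal R(\pi,\Pi)=\sup_{\text{environments}}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{k=1}^n\mathrm{gap}(a_{t,k},\theta_t),\qquad \mathcal R^*(\Pi)=\inf_\pi\mathcal R(\pi,\Pi).$$

**Assumption 1.** The law $\Pi$ is invariant under permutations of the tasks.

The assumption holds whenever an unknown distribution $\rho$ is drawn from some prior and the tasks are then i.i.d. from $\rho$.

**Remark 1.** Bilaj et al. use no baselines and assume i.i.d. noise. Our lower bounds use rewards in $\{-1,1\}$, whose noise is $1$-subgaussian but depends on the mean. A baseline amounts to one known coordinate of the parameter. Theorems 2 and 3 use only arms with $\|x\|,|b|\le1/4$, and the map $\theta\mapsto(\theta,1)/\sqrt2$, $(x,b)\mapsto\sqrt2(x,b)$ turns these into ordinary arms in $\mathbb R^{d+1}$.

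Throughout, $L=\log(e\,dnT)$, the letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $L$.

## 4 Describing Tasks by Affine Subspaces

A *description* consists of a deterministic linear subspace $V$ and random offsets $Z=(Z_1,\dots,Z_T)$, jointly distributed with $\Theta$. Its *rate* is the mutual information $I(\Theta;Z)$, and its *distortion* is
$$\delta(V,Z)=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{dist}(\theta_t,Z_t+V).$$

**Definition 1.** For an integer $1\le D\le d$, let
$$\Psi_D(\Pi)=\inf_{\dim V<D,\;Z}\left\{\sqrt{\frac{nD\,I(\Theta;Z)}{T}}+n\,\delta(V,Z)\right\},\qquad\Psi(\Pi)=\max_{D}\Psi_D(\Pi).$$

Projecting the offsets onto $V^\perp\cap\mathbb B$ and rounding them shows that finite-valued $Z$ suffice.

**Remark 2.** Let the tasks be i.i.d. given a random $\rho$. Then
$$\lim_{T\to\infty}\Psi_D=\inf_{\dim V<D,\;Z_1}\Big\{\sqrt{nD\,I(\theta_1;Z_1\mid\rho)}+n\,\mathbb E\,\mathrm{dist}(\theta_1,Z_1+V)\Big\}.$$
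For one inequality, generate $Z$ from $\Theta$ alone, use $I(\Theta;Z)\ge\sum_tI(\theta_t;Z_t\mid\rho)$, and pick $t$ at random. For the other, apply one encoder with $K$ values to each pair $(\theta_t,\rho)$. The counts of the values are sufficient for $\rho$, so $I(\Theta;Z)\le T\,I(\theta_1;Z_1\mid\rho)+K\log(T+1)$.

Thus, with many tasks, the offsets may be encoded as if $\rho$ were known. The subspace $V$ may not depend on $\rho$.

## 5 Meta Learning with Multilevel Thompson Sampling

### 5.1 The Policy

Let $J=\lfloor\log_2d\rfloor+1$. The policy takes a number $\Delta\ge1/(nT)$. For each level $j=0,\dots,J-1$, it also takes a subspace $V_j$ with $\dim V_j<2^j$ and a finitely supported law $q_j$ on offset sequences. Set $\gamma_j=2^j/\Delta$ and
$$\Gamma_j(\Theta)=\min_Q\Big\{\gamma_j\,\mathrm{KL}(Q\|q_j)+n\,\mathbb E_{z\sim Q}\sum_t\mathrm{dist}(\theta_t,z_t+V_j)\Big\}.$$
The minimizer $Q_j(\cdot\mid\Theta)$ is an exponential tilt of $q_j$, so it has the same support.

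Let $\mathcal N$ be the $T$-fold product of a $1/(dn^2T^2)$-net of $\mathbb B$. A *belief* is a law $\nu$ on $\mathcal N$. Under a belief, draw $\Theta\sim\nu$ and then, independently for each level, $Z^j\sim Q_j(\cdot\mid\Theta)$. Let $\nu_j$ be the law of $Z^{\ge j}=(Z^j,\dots,Z^{J-1})$. In a round of task $t$, define
$$\bar\theta=\mathbb E_\nu\theta_t,\qquad u_j(a,z)=x_a^\top\big(\mathbb E_\nu[\theta_t\mid Z^{\ge j}=z]-\bar\theta\big),\qquad v_j(a)=\mathbb E_{z\sim\nu_j}u_j(a,z)^2.$$
Let $\pi_\nu$ be the law of the best arm under $\nu$, with ties broken in a fixed way. This is the Thompson sampling distribution.

The policy keeps a law $\omega_j$ on the values of $Z^{\ge j}$, initially $\bigotimes_{i\ge j}q_i$. For a small absolute constant $\eta>0$ and each $\Theta\in\mathcal N$, put
$$G_\nu(\Theta)=\mathbb E\Big[\mathrm{gap}(a,\theta_t)-4\sum_j\mathrm{dist}(\theta_t,Z^j_t+V_j)-\sum_j\gamma_j\,\chi_j(a,Z^{\ge j})\ \Big|\ \Theta\Big],$$
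where $a\sim\pi_\nu$ is drawn independently and
$$\chi_j(a,z)=\log\frac{\nu_j(z)}{\omega_j(z)}+\eta\,u_j(a,z)\,x_a^\top(\theta_t-\bar\theta)-\frac\eta2v_j(a).$$

**Algorithm 1.** In every round:

1. Choose a finitely supported law $\Lambda$ on beliefs with $\max_{\Theta\in\mathcal N}\mathbb E_{\nu\sim\Lambda}G_\nu(\Theta)\le CL^2\Delta$.
2. Draw $\nu\sim\Lambda$, pull $a\sim\pi_\nu$, and observe $y$.
3. For every $j$, set $\omega_j(z)\propto\nu_j(z)\exp\big(\eta\,u_j(a,z)(y-b_a-x_a^\top\bar\theta)\big)$.

### 5.2 Analysis

We first extend the decoupling inequality to vectors that are close to a subspace only on average.

**Lemma 1.** Let $(x,\xi)$ be jointly distributed with $\|x\|\le1$ and $\|\xi\|\le2$, and let $x'$ be a copy of $x$ independent of $\xi$. If $\dim V\le D$ and $\lambda>0$, then
$$\mathbb E\,x^\top\xi\le\lambda\,\mathbb E(x'^\top\xi)^2+\frac{CLD}{\lambda}+2\,\mathbb E\,\mathrm{dist}(\xi,V)+\frac1{nT}.$$

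Applying it once per level shows that the algorithm is well defined.

**Lemma 2.** Step 1 of Algorithm 1 is always feasible.

**Theorem 1.** For every $\Theta\in\mathbb B^T$ and every environment, the expected total regret of Algorithm 1 is at most
$$CL^2nT\Delta+4\sum_j\Gamma_j(\Theta).\tag{1}$$
Consequently, $\mathcal R^*(\Pi)\le CL^2\,(\Psi(\Pi)+1/T)$.

## 6 Limits of Meta Learning

### 6.1 Hiding the Shared Structure

Suppose that the environment places the true shared structure in a list of decoys. In each round it computes the posterior mean of the current task under every candidate, and it offers only arms orthogonal to all these means. Every binary reward is then a fair coin under every candidate. The learner never finds out which candidate is true, so it must explore on behalf of all of them.

A policy that has low regret even here must locate the tasks while collecting little information. Its own observations then form a short description of the tasks.

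### 6.2 Analysis

To choose the decoys, we need side information after which a little more information hardly changes the second moments. Below, $\|\cdot\|_1$ is the trace norm.

**Lemma 3.** Let $Y^0$ be a random variable that determines a set $\mathcal G$ of at most $wT$ tasks. For $t\in\mathcal G$, let $\xi_t\in\mathbb R^d$ be a function of $(\Theta,Y^0)$ with $\|\xi_t\|\le\ell$. For all $h,\varepsilon>0$ there is a random variable $Y$ containing $Y^0$, with $I(\Theta;Y\mid Y^0)\le2h\varepsilon^{-2}\log(d+1)$, such that every $Y'$ with $I(\Theta;Y'\mid Y)\le h$ satisfies
$$\frac1T\,\mathbb E\sum_{t\in\mathcal G}\Big\|\mathbb E[\xi_t\xi_t^\top\mid Y,Y']-\mathbb E[\xi_t\xi_t^\top\mid Y]\Big\|_1\le\varepsilon w\ell^2.$$

The next lemma uses a policy to improve a given description. The *residuals* of $(V,Z)$ are $\xi_t=P_{V^\perp}(\theta_t-Z_t)$, where $P$ denotes orthogonal projection.

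**Lemma 4.** Let Assumption 1 hold, let $D\ge1$ be an integer, and suppose that $\mathcal R(\pi,\Pi)\le R$ with $R\ge\sqrt{nD}$. Put $\Delta=R/n$ and $H=TR^2/(nD)$. Let $(V,Z)$ be a description, and let $\mathcal L$ be a random set of tasks that is either empty or of size at least $T/2$. Suppose that $\|\xi_t\|\le\kappa$ on $\mathcal L$, where $\kappa\in[\Delta,1]$ is a power of two, and that
$$v:=\frac1T\,\mathbb E\sum_{t\in\mathcal L}\|\xi_t\|^2\ge C_1L^2\Delta\kappa$$
for a large absolute constant $C_1$. Then there is a description $(V',Z')$ with
$$\dim V'\le\dim V+CD,\qquad I(\Theta;Z')\le I(\Theta;Z)+CL^3H,$$
in which no residual is longer than before and $v$ is replaced by at most $(1-c/L^2)v$.

Iterating Lemma 4 gives our main result.

**Theorem 2.** Under Assumption 1, every $D\le d$ satisfies $\Psi_D(\Pi)\le CL^5(\mathcal R^*(\Pi)+\sqrt{Dn})$. Together with Theorem 1,
$$\frac{c}{L^5}\,\Psi(\Pi)-\sqrt{dn}\ \le\ \mathcal R^*(\Pi)\ \le\ CL^2\Big(\Psi(\Pi)+\frac1T\Big).$$

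In meta-learning, the orientation of the shared structure is usually unknown. Call $\Pi$ *rotation invariant* if $(O\theta_1,\dots,O\theta_T)$ has law $\Pi$ for every orthogonal matrix $O$. For such laws, the term $\sqrt{dn}$ is itself a cost that no learner avoids. Write $\sigma_2$ for the second singular value of the $d\times2$ matrix $[\theta_1,\theta_2]$.

**Lemma 5.** Let $T,d\ge2$, and let $\Pi$ be rotation invariant and satisfy Assumption 1. If $\Pr(\sigma_2\ge\delta)\ge1/2$, then $\mathcal R^*(\Pi)\ge c\min\{n\delta,\sqrt{dn}\}$, even without baselines.

**Theorem 3.** Let the assumptions of Lemma 5 hold with $\delta=\min\{1/2,\sqrt{d/n}\}$, and define
$$\Phi(\Pi)=\inf_Z\left\{\sqrt{\frac{nd\,I(\Theta;Z)}T}+\frac nT\sum_t\mathbb E\|\theta_t-Z_t\|\right\}.$$
Then
$$cL^{-5}\,\Phi(\Pi)\le\mathcal R^*(\Pi)\le CL^2\,(\Phi(\Pi)+1/T).$$

**Remark 3.** The quantity $\Phi$ depends on $\Pi$ only through its Euclidean rate-distortion function. Means, subspaces, clusters and manifolds therefore help only to the extent that they make the task sequence compressible.

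## 7 Subspaces and Manifolds

We return to the setting of Bilaj et al. (2024), without baselines. The tasks are i.i.d. from an unknown law $\rho$ on $\mathbb B$ with $\mathbb E\,\mathrm{dist}(\theta,M)^2\le\sigma^2$. Here $\sigma^2$ plays the role of their $\mathrm{Var}_\rho$.

We consider two kinds of sets $M$. The first is a $p$-dimensional affine subspace. The second is an *$s$-smooth manifold* $M=f([0,1]^p)$, where $s\ge1$ is an integer and all partial derivatives of $f$ of orders $0,\dots,s$ are continuous with Euclidean norm at most $1$. The minimax regret takes the worst case over $M$, $\rho$ and the environment. When $M$ is known, the policy may depend on it.

**Theorem 4.** Let $p\ge1$ and $d\ge2p+2$. Up to powers of $L$, the minimax transfer regret is
$$\min\{n,\ d\sqrt n,\ r+n\sigma\},$$
with $r$ given below. In the manifold row, the constants depend on $p$ and $s$.

| | $M$ known | $M$ unknown |
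|---|---|---|
| Affine subspace | $p\sqrt n$ | $\sqrt{pdn}+d\sqrt{pn/T}$ |
| $s$-smooth manifold | $\min\{\sqrt{dn},\ n^{\frac{s+p}{2s+p}}\}$ | $\sqrt{dn}+n\left(\frac{d^2}{nT}\right)^{\frac{s}{2s+p}}$ |

The first entry is the classical rate and is included for comparison. The first row shows that, for $p\ll d\le n$, no number of tasks recovers it under arbitrary arm sets. Some term that does not vanish with $T$, like the one in the bound of Bilaj et al., is therefore unavoidable in our model.

Curvature has two different effects. When $M$ is known and $d$ is large, it changes the exponent of $n$: a twice differentiable curve can cost $n^{3/5}$. When $M$ is unknown, it only delays the limit. For $n\ge d$, the regret reaches its floor after about $d$ tasks for a subspace, and after about $d(n/d)^{p/(2s)}$ tasks for a manifold.

## 8 Discussion and Outlook

Affine subspaces were introduced as one convenient model of task similarity. Theorems 1 and 2 show that, once the offset may vary and is charged by its information, they account for every gain from meta-learning down to regret $\sqrt{dn}$ per task.

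Several questions remain. For priors outside Theorem 3, our bounds need not match below $\sqrt{dn}$. The main lower bounds use binary rewards and adaptive arm sets, which may be exponentially large. We do not claim them for stochastic contexts or for Gaussian noise of known variance, where the learner has more ways to identify the structure. Finally, Algorithm 1 is not computationally efficient, and we have not optimized the powers of $L$.

## A Notations

| Notation | Meaning |
|---|---|
| $d,\ n,\ T$ | Dimension, rounds per task, number of tasks |
| $\Theta,\ \Pi$ | Task sequence and its law |
| $V,\ Z,\ \xi_t$ | Common subspace, offsets, residual of task $t$ |
| $\mathcal R^*$ | Optimal transfer regret |
| $\Psi,\ \Phi$ | Complexities of Definition 1 and Theorem 3 |
| $\Delta,\ H$ | Regret scale per round, information budget |
| $\mathcal L,\ \mathcal G$ | Live tasks and target tasks in the lower bound |
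| $L$ | $\log(e\,dnT)$ |

## B Proof of Theorem 1

*Proof of Lemma 1.* Split the probability space into at most $CL$ events $A_i$. On $A_i$, the distance $\mathrm{dist}(\xi,V)$ lies in $(\ell_i/2,\ell_i]$, where $\ell_i$ is a power of two. The last event instead covers $[0,\ell_i]$ with $\ell_i\le1/(nT)$.

Let $S_i=\mathbb E[\xi\xi^\top1_{A_i}]$, and let $P_i$ project onto its top $\min\{D,d\}$ eigenvectors. By Cauchy–Schwarz and the optimality of principal components,
$$\mathbb E\big[1_{A_i}\|\xi-P_i\xi\|\big]\le\sqrt{\Pr(A_i)\,\mathbb E[1_{A_i}\mathrm{dist}(\xi,V)^2]}\le\Pr(A_i)\,\ell_i.$$
These terms sum to at most $2\,\mathbb E\,\mathrm{dist}(\xi,V)+1/(nT)$.

Put $B_i=P_iS_iP_i\preceq S_i$, with pseudoinverse $B_i^+$. Almost surely on $A_i$, the vector $P_i\xi$ lies in the range of $B_i$, so $x^\top P_i\xi\le\lambda x^\top B_ix+\xi^\top B_i^+\xi/(4\lambda)$. Hence
$$\mathbb E[1_{A_i}x^\top P_i\xi]\le\lambda\,\mathbb E\,x^\top S_ix+\frac D{4\lambda}.$$
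Sum over $i$ and use $\sum_iS_i=\mathbb E\,\xi\xi^\top$. ∎

*Proof of Lemma 2.* Fix a belief $\nu$ and take expectations under it. Write $e_j=\mathbb E\,\mathrm{dist}(\theta_t,Z_t^j+V_j)$ and $m_j=\mathbb E[\theta_t\mid Z^{\ge j}]$. Set $m_J=\bar\theta$, $V_J=\mathbb R^d$ and $e_J=0$.

Jensen's inequality gives $\mathbb E\,\mathrm{dist}(m_j,Z^j_t+V_j)\le e_j$, and therefore $\mathbb E\,\mathrm{dist}(\theta_t-m_j,V_j)\le2e_j$. Since $V_0=\{0\}$ and $m_j-m_{j+1}=\mathbb E[\theta_t-m_{j+1}\mid Z^{\ge j}]$, we get
$$\mathbb E\|\theta_t-m_0\|\le2e_0,\qquad\mathbb E\,\mathrm{dist}(m_j-m_{j+1},V_{j+1})\le2e_{j+1}.$$
Martingale increments are orthogonal, so also $\mathbb E(x_a^\top(m_j-m_{j+1}))^2\le\mathbb E\,v_j(a)$.

Let $x^*$ be the context of the best arm. The pulled arm is an independent copy of the best arm, so the baselines cancel and
$$\mathbb E\,\mathrm{gap}(a,\theta_t)=\mathbb E\,x^{*\top}(\theta_t-m_0)+\sum_{j<J}\mathbb E\,x^{*\top}(m_j-m_{j+1}).$$
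Apply Lemma 1 to the $j$-th summand with $V_{j+1}$, $D=2^{j+1}$ and $\lambda=\eta\gamma_j/2$. This yields
$$\mathbb E\,\mathrm{gap}(a,\theta_t)\le\frac\eta2\sum_j\gamma_j\,\mathbb E\,v_j(a)+4\sum_je_j+C'L^2\Delta.$$
On the other hand, $\mathbb E\,\chi_j=\mathrm{KL}(\nu_j\|\omega_j)+\frac\eta2\mathbb E\,v_j(a)$. Therefore $\langle\nu,G_\nu\rangle\le C'L^2\Delta$ for every belief $\nu$.

Suppose that the convex hull of $\{G_\nu\}\subset\mathbb R^{\mathcal N}$ contained no vector with all coordinates below $2C'L^2\Delta$. A separating hyperplane would give a belief $\nu'$ with $\langle\nu',G_\nu\rangle\ge2C'L^2\Delta$ for all $\nu$. This fails at $\nu=\nu'$, so a suitable $\Lambda$ exists.

Since $G_\nu$ is continuous in $\nu$, rational beliefs and weights suffice. Taking the first feasible choice in a fixed enumeration makes the policy measurable. ∎

*Proof of Theorem 1.* Let $\tilde y=y-b_a-x_a^\top\bar\theta$. Its conditional mean is $x_a^\top(\theta_t-\bar\theta)\in[-2,2]$, so subgaussianity gives $\mathbb E[\tilde y^2e^{2|\tilde y|}]\le C_0$ for an absolute $C_0\ge1$. Take $\eta=1/C_0$.

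The function $u_j(a,\cdot)$ is centered under $\nu_j$ and bounded by $2$. Hence the logarithm of the normalizer in Step 3 is at most $\frac12\eta^2v_j(a)\tilde y^2e^{2|\tilde y|}$. Writing $\omega_j^+$ for the updated law, we obtain for every $z$
$$\mathbb E\Big[\log\frac{\omega_j^+(z)}{\omega_j(z)}\ \Big|\ \text{past},\nu,a\Big]\ge\chi_j(a,z).$$

First let $\Theta\in\mathcal N$. Sum this inequality over all rounds and average over $z\sim\bigotimes_{i\ge j}Q_i(\cdot\mid\Theta)$. The left side telescopes to at most $\sum_{i\ge j}\mathrm{KL}(Q_i(\cdot\mid\Theta)\|q_i)$. Since $\sum_{j\le i}\gamma_j\le2\gamma_i$, summing the guarantee of Step 1 over all rounds gives (1).

For general $\Theta$, run the same argument with the encoders of the nearest point of $\mathcal N$. Let $\varsigma=1/(dn^2T^2)$ be the mesh. Each gap and each $\chi_j$ changes by at most $2\varsigma$, and each $\Gamma_j$ by at most $nT\varsigma$. Since $\sum_j\gamma_j\le2dnT$, the total change is at most $CL$, which (1) absorbs.

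Finally, let $\psi=\Psi(\Pi)+1/T$ and $\Delta=\psi/n$. For each $j$, pick a finite-valued description $(V_j,Z^j)$ whose value in $\Psi_{2^j}$ is at most $\psi$, and let $q_j$ be the law of $Z^j$. Then
$$\mathbb E\,\Gamma_j(\Theta)\le\gamma_jI(\Theta;Z^j)+nT\,\delta(V_j,Z^j)\le2T\psi.$$
Averaging (1) over $\Pi$ completes the proof. ∎

## C Proof of Theorem 2

For a positive semidefinite matrix $A$ of unit trace, let $\mathsf S(A)=-\mathrm{tr}(A\log A)$. We use the quantum Pinsker inequality (Watrous, 2018, Chapter 5): any two such matrices satisfy $\mathrm{tr}\,A'(\log A'-\log A)\ge\frac12\|A'-A\|_1^2$.

*Proof of Lemma 3.* Given $Y$, let $S_t=\mathbb E[\xi_t\xi_t^\top\mid Y]$. Let $A_t$ be the block diagonal matrix with blocks $S_t/\ell^2$ and $1-\mathrm{tr}\,S_t/\ell^2$. The potential $\frac1{wT}\mathbb E\sum_{t\in\mathcal G}\mathsf S(A_t)$ lies in $[0,\log(d+1)]$.

Start from $Y=Y^0$. If some $Y'$ violates the conclusion, replace $Y$ by $(Y,Y')$, and call the new matrices $A_t'$. Since $\mathbb E[A_t'\mid Y]=A_t$,
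$$\mathbb E[\mathsf S(A_t)-\mathsf S(A_t')\mid Y]=\mathbb E[\mathrm{tr}\,A'_t(\log A'_t-\log A_t)\mid Y]\ge\tfrac12\mathbb E[\|A_t'-A_t\|_1^2\mid Y].$$
The measure $\frac1{wT}\mathbb E\sum_{t\in\mathcal G}$ has mass at most one. By Cauchy–Schwarz, the potential drops by at least $\varepsilon^2/2$. So there are at most $2\varepsilon^{-2}\log(d+1)$ replacements, and each adds at most $h$ to the information. ∎

*Proof of Lemma 4.* Fix $\varepsilon=1/500$ and $m=12/\varepsilon^2$. Note that $\Delta\ge1/n$, $H\ge T$ and $v\ge2\Delta^2$.

**Step 1: Choosing the targets.** For $t\in\mathcal L$, let $\ell_t$ be the smallest power of two that is at least $\max\{\|\xi_t\|,\Delta\}$. Then
$$\frac1T\,\mathbb E\sum_{t\in\mathcal L}\ell_t^2\le8v.\tag{2}$$
For powers of two $\ell\in(\Delta,\kappa]$ and $w\in[1/T,1]$, define
$$\mathcal G=\{t\in\mathcal L:\ell/2<\|\xi_t\|\le\ell\},\qquad\mathcal E=\{wT/2<|\mathcal G|\le wT\},\qquad u=\Pr(\mathcal E).$$
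Residuals of norm at most $\Delta$ contribute at most $v/2$ to $v$, and there are at most $CL^2$ pairs $(\ell,w)$. We can therefore fix a pair with
$$uw\ell^2\ge cv/L^2.\tag{3}$$
Call the tasks in $\mathcal G$ *targets*. They have $\ell_t=\ell$. Set
$$\phi=\frac{\Delta}{uw},\qquad\beta=\frac{\phi}{\varepsilon\ell},\qquad h=\frac{64}{\varepsilon^2}\cdot\frac{v}{uw\ell^2}\cdot\frac Hu.$$
By (3), we have $uh\le CL^2H$, and $\phi\le\beta\le CL^2\Delta\kappa/v\le1/4$ if $C_1$ is large.

From here on, expectations and informations are conditional on $\mathcal E$ unless stated otherwise. On this event, $|\mathcal L|\ge T/2$.

The matrix $\Sigma=\frac1T\mathbb E\sum_{t\in\mathcal G}\xi_t\xi_t^\top$ has trace at most $w\ell^2$. Let $V'$ be spanned by $V$ and the top $mD$ eigenvectors of $\Sigma$ (all of them if $mD>d$). Redefine $\xi_t$ and $\Sigma$ with $V'$ in place of $V$, leaving $\mathcal G$, $v$ and the $\ell_t$ unchanged. Now
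$$\|\Sigma\|_F^2\le\frac{w^2\ell^4}{mD}.\tag{4}$$

Apply Lemma 3 to $Y^0=(Z,\mathcal L,\mathcal G,(\ell_t))$ with this $h$, and obtain $Y$. For $t\in\mathcal G$, let $S_t=\mathbb E[\xi_t\xi_t^\top\mid Y]$. Let $W_t$ be the span of its top $m$ eigenvectors, and put $B_t=P_{W_t^\perp}S_t$. Then $0\preceq B_t\preceq S_t$ and $\|B_t\|_F^2\le\ell^4/m$. Steps 2 to 5 prove that
$$\frac1T\,\mathbb E\sum_{t\in\mathcal G}\mathrm{tr}\,B_t\le20\,\varepsilon w\ell^2.\tag{5}$$

**Step 2: The environment.** Put $T'=\lceil T/4\rceil$. Choose $T'$ of the $T$ positions uniformly at random and call them *played*. Fill them, in order, with a uniformly random sequence $\tau_1,\dots,\tau_{T'}$ of distinct tasks from $\mathcal L$. Fill the other positions with the remaining tasks in uniformly random order.

Every permutation arises from exactly $\binom{|\mathcal L|}{T'}$ equally likely choices, so the resulting permutation is uniform. Outside $\mathcal E$, also permute the tasks uniformly, and play no position. By Assumption 1, the sequence shown to the learner has unconditional law $\Pi$. An environment can draw all auxiliary variables from their conditional law given this sequence. In positions that are not played, it offers only the zero arm. All rewards lie in $\{-1,1\}$.

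Place $Y$ at a uniform index $\iota$ of a list $Y_1,\dots,Y_D$ whose other entries are independent copies of $Y$. Objects determined by $Y_i$ carry a superscript $i$. Draw also an independent reference sequence $\Theta^0$ from the unconditional law $\Pi$.

The *transcript* $\mathcal H$ initially contains the list, $\Theta^0$ and the played positions. It then records the announcements defined below, the arms and the rewards. Write $\mathbb E_i$ and $\Pr_i$ for conditioning on $\iota=i$ and the current transcript. Write $\tau$ for the task in the current played position.

At the start of a played position, given $\iota$, $\Theta$, the earlier played tasks and the transcript, $\tau$ is uniform on at least $T/4$ elements of $\mathcal L$. Hence
$$\Pr\nolimits_i(\tau=t)\le\frac4T,\qquad\alpha_i:=\Pr\nolimits_i(\tau\in\mathcal G)\le4w,\qquad\mathbb E_i\ell_\tau^2\le4e_i,\tag{6}$$
where $e_i=\frac1T\sum_{t\in\mathcal L^i}(\ell^i_t)^2$.

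The environment now *announces* one target $\hat\tau_i\in\mathcal G^i$ for each $i$. It draws them independently from the laws $\Pr_i(\tau\in\cdot\mid\tau\in\mathcal G)$, except that it sets $\hat\tau_\iota=\tau$ when $\tau$ is a target. If $\alpha_i=0$, it announces the first element of $\mathcal G^i$.

The announcements have the same product law for every value of $\iota$ and of $1_{\tau\in\mathcal G}$. They therefore change neither the conditional law of $\iota$ nor $\alpha_i$. They do not change $\mathbb E_i\ell_\tau^2$ either, because $\ell_\tau=\ell$ on targets and the announcements are independent of $\tau$ otherwise.

In each round of the position, let $U$ be the orthogonal complement of the span of:

- $V'$ and the entry of $\Theta^0$ at this position;
- for each $i$, the vectors $Z^i_{\hat\tau_i}$, $\ \mathbb E_i[\theta_\tau]$, $\ \mathbb E_i[1_{\tau\in\mathcal G}\theta_\tau]$ and $\mathbb E_i[\ell_\tau^2\theta_\tau]$;
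- the top $D$ eigenvectors of $\frac1D\sum_i\mathbb E_i[\xi_\tau\xi_\tau^\top]$.

Thus $U$ has codimension at most $6D$ in $V'^\perp$. The environment offers a *safe arm* with context $0$ and baseline $\phi$. It also offers *probes* with baseline $0$, whose contexts form a $\beta/2$-net of the sphere of radius $\beta$ in $U$.

Given the transcript and $\iota=i$, the reward $y$ of a probe $x$ is a fair coin. By Bayes' rule, it changes the conditional mean of any bounded hidden variable $f$ by $y\,x^\top\mathbb E_i[f\theta_\tau]$. The safe arm reveals nothing. We draw three conclusions.

(a) The index $\iota$ remains uniform and independent of the transcript.

(b) The numbers $\alpha_i$ and $\mathbb E_i\ell_\tau^2$ stay constant within a position.

(c) The total number $N$ of probes pulled satisfies $\mathbb E[N\mid Y_1,\dots,Y_D]\le TR/\phi$.

To see (c), fix the list and let $\Theta^0$ be the true sequence instead. An environment can draw the announcements from their product law and form the arm sets by the same functions of the transcript. Probes are orthogonal to the current entry of $\Theta^0$, so they are again fair coins and the transcript has the same law. In this environment each probe costs regret $\phi$, and the expected total regret is at most $TR$.

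**Step 3: The transcript carries little information.** Let $Y'$ consist of $\iota$, the sequence $\tau_1,\dots,\tau_{T'}$ and the final transcript. Expand $I(\Theta;Y'\mid Y)$ by the chain rule, taking $\iota$ and the $\tau$'s first. Only the rewards of probes contribute.

The divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. So a probe $x$ contributes at most twice the expected conditional variance of $x^\top\theta_\tau$. Since $x\perp V'$ and $Z_\tau$ is known under this conditioning, the contribution is at most $2\,\mathbb E(x^\top\xi_\tau)^2$.

By (a), (b), (6) and the removal of the top $D$ eigenvectors,
$$\mathbb E[(x^\top\xi_\tau)^2\mid\mathcal H]\le\frac{4\beta^2\bar e}{D},\qquad\bar e=\frac1D\sum_ie_i.$$
The number $\bar e$ is a function of the list, and $\mathbb E\,\bar e\le8v/u$ by (2). Using (c),
$$I(\Theta;Y'\mid Y)\le\frac{8\beta^2}D\cdot\frac{8v}u\cdot\frac{TR}\phi=h.$$
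The conclusion of Lemma 3 therefore applies to $Y'$.

**Step 4: Low regret keeps the residuals out of $U$.** Let $\overline{\mathbb E}$ denote expectation averaged over the $nT'$ played rounds. The learner's expected reward in such a round is at most $\phi$. The best arm has mean at least $\max\{\phi,\frac\beta2\|P_U\theta_\tau\|\}$.

If $\tau$ is a target, then $\hat\tau_\iota=\tau$, so $P_U\theta_\tau=P_U\xi_\tau$. This vector has norm at least $\|P_U\xi_\tau\|^2/\ell$. Given $\mathcal E$, the expected total regret is at most $TR/u$. Hence
$$\overline{\mathbb E}\Big[1_{\tau\in\mathcal G}\Big(\frac\beta{2\ell}\|P_U\xi_\tau\|^2-\phi\Big)\Big]\le\frac{TR}{unT'}\le4w\phi.$$
Since $\Pr(\tau\in\mathcal G)\le2w$, it follows that $\overline{\mathbb E}[1_{\tau\in\mathcal G}\|P_U\xi_\tau\|^2]\le12\varepsilon w\ell^2$.

Both $U$ and $\tau$ are functions of $(Y,Y')$. We may thus replace $\xi_\tau\xi_\tau^\top$ by its conditional mean given $(Y,Y')$. The played tasks are distinct and $T'\ge T/4$, so by Lemma 3, replacing that mean by $S_\tau$ costs at most $4\varepsilon w\ell^2$. Since $B_\tau\preceq S_\tau$,
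$$\overline{\mathbb E}\big[1_{\tau\in\mathcal G}\,\mathrm{tr}(P_UB_\tau)\big]\le16\,\varepsilon w\ell^2.\tag{7}$$

**Step 5: The complement of $U$ is too small for all candidates.** By (a) and (b), in every round of a played position
$$\mathbb E[1_{\tau\in\mathcal G}B_\tau\mid\mathcal H]=\hat B:=\frac1D\sum_i\alpha_iB^i_{\hat\tau_i}.$$
This matrix is supported on $V'^\perp$, so
$$\mathrm{tr}\,\hat B\le\mathrm{tr}(P_U\hat B)+\sqrt{6D}\,\|\hat B\|_F.\tag{8}$$

Expand $\mathbb E\|\hat B\|_F^2$ as a double sum over the list. By (6), the diagonal terms contribute at most $16w^2\ell^4/(mD)$. For the other terms, condition on the transcript before the announcements. The $\hat\tau_i$ are then independent, and $\alpha_iB^i_{\hat\tau_i}$ has mean
$$\sum_{t\in\mathcal G^i}\Pr\nolimits_i(\tau=t)\,B^i_t\preceq\frac4T\sum_{t\in\mathcal G^i}S^i_t.$$
The matrices on the right are i.i.d. with mean $4\Sigma$. The trace of a product of two positive semidefinite matrices is monotone in each factor, so these terms contribute at most $16\|\Sigma\|_F^2$.

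With (4), we get $\sqrt{6D}\,\mathbb E\|\hat B\|_F\le4w\ell^2\sqrt{12/m}=4\varepsilon w\ell^2$. By (7) and (8),
$$\overline{\mathbb E}[1_{\tau\in\mathcal G}\,\mathrm{tr}\,B_\tau]\le20\,\varepsilon w\ell^2.$$
Given $Y$, the task $\tau$ is uniform on $\mathcal L$, and $|\mathcal L|\le T$. This proves (5).

**Step 6: The new description.** On $\mathcal E$, for each target $t$, fix an $\ell/8$-net of the ball of radius $\ell$ in $W_t$ that contains $0$ and has at most $17^m$ points. Round $P_{W_t}\xi_t$ to the nearest net point, and add the result to $Z_t$. Leave all other offsets unchanged. This defines $Z'$, and no residual grows.

Given $\mathcal E$, the targets contributed at least $w\ell^2/8$ to the mean squared residual of $(V,Z)$. By (5), they now contribute at most $(1/64+20\varepsilon)w\ell^2\le w\ell^2/16$. So $v$ falls by at least $uw\ell^2/16$, which is at least $cv/L^2$ by (3).

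It remains to bound the unconditional rate. The variables $(\mathcal L,\mathcal G,(\ell_t))$ determine $\mathcal E$ and have entropy at most $CTL$. On $\mathcal E$, the variable $Y$ adds at most $CLh$ and the net points add at most $CT$. Therefore
$$I(\Theta;Z')\le I(\Theta;Z)+CTL+u(CLh+CT)\le I(\Theta;Z)+CL^3H.\qquad∎$$

*Proof of Theorem 2.* Fix a policy $\pi$ and an integer $D\ge1$. Let $R=\max\{\mathcal R(\pi,\Pi),\sqrt{nD}\}$, and define $\Delta$ and $H$ as in Lemma 4. Start with $V=\{0\}$, $Z=0$, all tasks in $\mathcal L$, and $\kappa=1$. While $\kappa\ge\Delta$, do the following.

1. Apply Lemma 4 until $v<C_1L^2\Delta\kappa$.
2. Remove from $\mathcal L$ the tasks with $\|\xi_t\|>\kappa/2$.
3. If fewer than $T/2$ tasks remain, remove them all.
4. Halve $\kappa$.

The value $v$ starts at most at $1$ and never increases. It is at least $n^{-2}$ whenever Lemma 4 is applied. So the lemma is applied at most $CL^3$ times in total.

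Residuals never grow, so we may charge each task its residual at the time of removal. Each execution of item 2 adds at most $2v/\kappa\le CL^2\Delta$ to the distortion, and there are at most $CL$ executions. The tasks removed in item 3 are fewer than those removed before them and have smaller charges, so they at most double the total. Tasks that are never removed end with residual at most $\Delta$. We obtain a description with
$$\dim V\le C_2L^3D,\qquad I(\Theta;Z)\le CL^6H,\qquad\delta(V,Z)\le CL^3\Delta.$$

Now fix $D^*\le d$. If $D^*>C_2L^3$, use the largest $D$ with $C_2L^3D<D^*$. Otherwise use $D=1$, replace the $V$-component of each $Z_t$ by a $1/n$-rounding of $P_V\theta_t$, and then replace $V$ by $\{0\}$. This adds at most $CL^4T\le CL^4H$ to the rate and $1/n\le\Delta$ to the distortion.

In both cases, $\dim V<D^*$ and $D\le D^*\le2C_2L^3D$. Therefore
$$\Psi_{D^*}(\Pi)\le C\sqrt{nL^3D\cdot L^6H/T}+CL^3R\le CL^5R.$$
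Since $R\le\mathcal R(\pi,\Pi)+\sqrt{nD^*}$, taking the infimum over $\pi$ completes the proof. ∎

## D Proof of Theorem 3

*Proof of Lemma 5.* Let $Y$ be the sequence of unordered pairs $\{\theta_{2j-1},\theta_{2j}\}$. Place it at a uniform index $\iota$ of a list of $K=\lfloor d/16\rfloor+1$ entries, the others being independent copies. By Assumption 1, given $Y$, the orders within the pairs are independent fair signs. The environment offers nonzero arms only during the first task of each pair.

Fix $j$, and let $\theta^{i,+}$ and $\theta^{i,-}$ be the $j$-th pair of candidate $i$. Project both vectors orthogonally to the $2(K-1)\le d/8$ vectors in the $j$-th pairs of the other candidates. Call $i$ *usable* if the projected pair has second singular value at least $\delta/2$.

Given $\sigma_2\ge\delta$, the plane of a pair is uniformly distributed and independent of the other candidates. The trace of the product of its projection with the projection onto the other vectors has mean at most $1/4$. With probability at least $1/2$ this trace is at most $1/2$, and then every vector in the plane keeps at least half its length. So each $i$ is usable with probability at least $1/4$.

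Let $g=\frac1{16}\min\{\delta,\sqrt{K/n}\}$. Let $\bar s_i$ be the current posterior mean of the sign given $\iota=i$, which is $0$ at the start of the task. For each usable $i$, let $x_i$ be the shortest vector that is orthogonal to the other pairs and satisfies
$$x_i^\top\theta^{i,\pm}=g(\pm1-\bar s_i).$$
Its norm is at most $4g/\delta\le1/4$. Offer the zero arm and all arms $\pm x_i$, with rewards in $\{-1,1\}$.

Under every candidate, each reward is a fair coin given the past. So the learner's expected reward is zero, and $\iota$ stays independent of the list and the history. Pulling $\pm x_i$ moves $\bar s_i$ by a martingale increment of size at most $g$ and leaves the other means unchanged. Hence $\sum_i\mathbb E\,\bar s_i^2\le ng^2$ throughout the task.

A sign $s$ with mean $\bar s$ satisfies $\mathbb E|s-\bar s|=1-\bar s^2$. The expected reward of the best arm is therefore
$$g\,\mathbb E\big[1_{\iota\text{ usable}}(1-\bar s_\iota^2)\big]\ge g\Big(\frac14-\frac{ng^2}K\Big)\ge\frac g8.$$
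This holds in every round of $\lfloor T/2\rfloor\ge T/3$ tasks. ∎

*Proof of Theorem 3.* Taking $V=\{0\}$ shows that $\Psi\le\Phi$, so the upper bound follows from Theorem 1.

For the lower bound, let $D=\lfloor d/2\rfloor+1$, and let $(V,Z)$ be a description with $\dim V<D$. Choose an orthogonal matrix $O$ with $OV\perp V$. By rotation invariance, there is a description $(OV,Z')$ with the same rate and distortion. Generate $Z$ and $Z'$ independently given $\Theta$.

The offsets $P_{V^\perp}Z_t+P_VZ_t'$ have rate at most $2I(\Theta;Z)$. Since $V\subset(OV)^\perp$, their mean Euclidean error is at most $2\delta(V,Z)$. As $d\le2D$, this gives $\Phi\le2\Psi_D$. Also $\Phi\le n$, by taking $Z=0$. Theorem 2 now yields
$$\Phi\le CL^5\big(\mathcal R^*+\min\{n,\sqrt{dn}\}\big),$$
and Lemma 5 bounds the minimum by $C\mathcal R^*$. ∎

## E Proof of Theorem 4

In the manifold cases, $c$ and $C$ may depend on $p$ and $s$.

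*Upper bounds.* Let $\mathcal Z$ be a finite set of offset sequences, and let $V$ have dimension $m\ge1$. Suppose that every admissible $\rho$ satisfies
$$\frac1T\,\mathbb E\min_{z\in\mathcal Z}\sum_t\|\theta_t-z_t\|\le\delta,\qquad\mathbb E\,\mathrm{dist}(\theta_1,V)\le\delta.$$
At levels with $2^j\le m$, take $V_j=\{0\}$ and $q_j$ uniform on $\mathcal Z$. At the other levels, take $V_j=V$ and $q_j$ concentrated at $0$. With $\Delta=1/n+\sqrt{m\log|\mathcal Z|/(nT)}$, the bound (1) gives transfer regret
$$\tilde O\Big(1+\sqrt{nm\log|\mathcal Z|/T}+n\delta\Big).\tag{9}$$
A $1/n$-net for each task and $V=\mathbb R^d$ give $\tilde O(d\sqrt n)$. The bound $2n$ is trivial.

An affine subspace lies in a linear subspace of dimension $p+1$. If it is known, take that subspace as $V$ and round the coordinates of each task, so that $\log|\mathcal Z|\le CTpL$. If it is unknown, take $V=\mathbb R^d$ and also round an orthonormal basis, so that $\log|\mathcal Z|\le C(T+d)pL$. In both cases $\delta\le\sigma+1/n$, and (9) gives the first row.

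For a manifold, split $[0,1]^p$ into $k^p$ equal cubes. On each cube, replace $f$ by its Taylor polynomial of degree $s-1$. This has error at most $Ck^{-s}$ and uses at most $Ck^p$ coefficient vectors from $\mathbb B$.

If $f$ is known, round one point of $[0,1]^p$ per task, so that $\log|\mathcal Z|\le CTL$. The choice $V=\mathbb R^d$ gives $\tilde O(\sqrt{dn}+n\sigma)$. Taking for $V$ the span of the coefficients, with $k=\lceil n^{1/(2s+p)}\rceil$, gives $\tilde O(n^{(s+p)/(2s+p)}+n\sigma)$.

If $f$ is unknown, take $V=\mathbb R^d$ and round the coefficients as well. Then $\log|\mathcal Z|\le C(T+dk^p)L$, and (9) becomes
$$\tilde O\big(\sqrt{dn}+d\sqrt{nk^p/T}+nk^{-s}+n\sigma\big).$$
For $nT\ge d^2$, choose $k=\lceil(nT/d^2)^{1/(2s+p)}\rceil$. For $nT<d^2$, we have $r\ge n$ and the earlier bounds suffice.

*Lower bounds.* It is enough to prove each summand separately, capped at $\min\{n,d\sqrt n\}$. We use two constructions.

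The first is the hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Draw $h_1,\dots,h_m$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, and use this hypercube as the arm set. Let the component of each task in these $d'$ coordinates be $\delta h_j$, for an independent uniform index $j$. Then the transfer regret is at least $cn\delta$, provided that
$$\delta\le c\min\Big\{1,\ \frac{d'}{\sqrt{n(1+T/m)}}\Big\}.\tag{10}$$
To see this, reveal all indices. Flipping one coordinate of the current $h_j$ changes the mean reward by $2\delta/d'$, in at most $n(1+T/m)$ rounds in expectation. By (10) and Pinsker's inequality, the pulled arm has the wrong sign in that coordinate with probability at least $1/4$. Each wrong sign costs $2\delta/d'$. The same argument applies with a fresh vector for each task, which corresponds to $m=\infty$.

The second construction builds a manifold through given points. Let $u_1,\dots,u_{k^p}$ be the centers of the cubes. Let $\varphi$ be a smooth function supported in $(-\frac12,\frac12)^p$ with $\varphi(0)=1$. For unit vectors $h_j\in\mathbb R^{d-p}$ and $\delta\le ck^{-s}$, the map
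$$f(u)=\Big(\frac u{2\sqrt p},\ \delta\sum_j\varphi\big(k(u-u_j)\big)\,h_j\Big)\tag{11}$$
defines an $s$-smooth embedded manifold. The last $d-p$ coordinates of $f(u_j)$ equal $\delta h_j$.

*The residual term.* Use (10) with $d'=d$, $m=\infty$ and $\delta\le\sigma$, and take any $M$ through the origin. This gives $c\min\{n,d\sqrt n,n\sigma\}$.

*Known subspace.* Use (10) with $d'=p$ and $m=\infty$.

*Unknown subspace.* Use (10) with $d'=d$ and $m=p$. This gives $c\min\{n,d\sqrt n,d\sqrt{pn/T}\}$.

For the remaining term, work in $\mathbb R^{d-1}$ with baselines, which Remark 1 removes. Let $\theta_t=\frac12O(\zeta_t,1,0,\dots,0)$, where $O$ is a uniformly random orthogonal matrix and the $\zeta_t$ are i.i.d. uniform on $\{\pm1/\sqrt p\}^p$. We may assume $T\ge2$, since the previous bound covers $T=1$. With probability at least $1/2$ we have $\zeta_1^\top\zeta_2\le0$, and then $\sigma_2\ge1/2$. So Theorem 3 applies.

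Given $O$, rounding $Z_t$ recovers all but a fraction $\min\{1,4\|\theta_t-Z_t\|^2\}\le2\|\theta_t-Z_t\|$ of the signs of $\zeta_t$. If the mean error is at most $1/8$, Fano's inequality for each sign gives $I(\Theta;Z)\ge I(\Theta;Z\mid O)\ge cpT$, where $Z$ is generated from $\Theta$ alone. Hence $\Phi\ge c\min\{n,\sqrt{pdn}\}$.

*Known manifold.* In (11), take $k=\lceil2n^{1/(2s+p)}\rceil$ and $m=\min\{k^p,d-p\}\ge2$. Let $h_1,\dots,h_m$ be orthonormal and use them as arms. Let $\rho$ be uniform on $f(u_1),\dots,f(u_m)$. The tasks are then independent $m$-armed bandits with a uniformly random best arm and gap $\delta$.

Such a bandit has regret at least $cn\delta$ when $\delta\le c\min\{1,\sqrt{m/n}\}$ (Auer et al., 2002). The choice $\delta=c\min\{k^{-s},\sqrt{m/n}\}$ gives the claim.

*Unknown manifold.* Combine (10) and (11), with $\rho$ uniform on the points $f(u_j)$, $d'=d-p$, $m=k^p$ and
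$$k=\max\Big\{1,\ \Big\lfloor\min\big\{T^{1/p},\,(nT/d^2)^{1/(2s+p)}\big\}\Big\rfloor\Big\}.$$
Since $m\le T$, the regret is at least
$$c\min\big\{nk^{-s},\ d\sqrt{nk^p/T}\big\}\ge c\min\Big\{n,\ d\sqrt n,\ n\big(d^2/(nT)\big)^{s/(2s+p)}\Big\}.$$

Finally, take $f(u)=O\big(u/(2\sqrt p),\frac12,0,\dots,0\big)$ with $O$ uniformly random. Let $\rho$ be uniform on $f(0,\dots,0)$ and $f(1,\dots,1)$. With probability $1/2$ the first two tasks differ, and then $\sigma_2\ge c$. For $T\ge2$, Lemma 5 gives $c\min\{n,\sqrt{dn}\}$. For $T=1$, the previous bound already implies this. ∎
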